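\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Counting the cells of a Laguerre tessellation from a single section}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which cells of a stationary and isotropic Laguerre tessellation of $\RR^d$ can be counted from a single hyperplane section, observed with its weighted generators, when no model is assumed for the underlying point process. A cell has type $k$ if its point nearest to its generator lies in the relative interior of a face of codimension $k$. Under finiteness and non-degeneracy conditions, we prove that the law of the section determines the intensity of cells of type $k$ if and only if $k\le d-2$. For these types we give an explicit formula. The corresponding estimator is strongly consistent for ergodic sections, as first the window expands and then a smoothing parameter tends to zero. In $\RR^3$ this yields the number of cells per unit volume whenever no cell is nearest to its generator at an edge or a vertex. Without that restriction, two normal tessellations can have identically distributed sections and an arbitrarily large ratio of cell intensities. The cell intensity is undetermined even if the section has exactly the law arising from a Poisson-Laguerre tessellation with, for example, uniformly distributed weights.
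\end{abstract}

\section{Introduction}

Laguerre tessellations are standard models for polycrystals and foams, and such materials are mostly examined in planar sections. The first thing one would like to learn from a section is the number of cells per unit volume, or equivalently the mean cell volume. Classical stereology has no formula for it \cite{BJ}. One either prepares two nearby sections, as in the disector \cite{Sterio}, or adopts a model, such as spherical particles \cite{Fullman} or a Poisson-Voronoi tessellation \cite{HL}.

Van der Jagt, Jongbloed and Vittorietti \cite{JJV} developed the second approach nonparametrically. They assume that the weighted generators form a Poisson process. The section is then again a Poisson-Laguerre tessellation \cite{GW}, and they recover the spatial weight distribution from the generators of the section. Their first estimator rests on the generators which lie in their own cell. Every step of their inversion uses the Poisson assumption, which is restrictive: foams, for instance, are usually modelled by dense packings of balls.

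In this paper we remove that assumption, and determine which cells can still be counted. The answer is phrased in terms of the crystallization process which produces a Laguerre tessellation. In this process a cell first appears at its point nearest to its generator. We call this the birth point. In $\RR^3$ it lies in the interior of the cell, on a facet, on an edge or at a vertex, and the cell intensity splits accordingly as $\lambda=\lambda_0+\lambda_1+\lambda_2+\lambda_3$. The term $\lambda_0$ counts the cells singled out in \cite{JJV}. We assume only stationarity, isotropy, finite intensities and a non-degeneracy condition, see Definition \ref{def_admissible}.

Our main result is that, in $\RR^d$, a combination $\sum_k c_k\lambda_k$ is determined by the law of a hyperplane section if and only if $c_{d-1}=c_d=0$. The positive half is explicit. For $d=3$, describe an edge of a cell of the section by the signed distance $q$ of its line from the generator of that cell, and by the coordinates $t_1<t_2$ of its endpoints along this line, measured from the foot of the perpendicular. Then
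\begin{equation}\label{eq_intro}
\lambda_0+\lambda_1=\lim_{\eps\downarrow0}\frac1{\pi^2}\,\EE\sum_{\text{cells}}\ \sum_{\text{edges}}\left[\frac{t}{\rho(\rho+q)}\right]_{t=t_1}^{t=t_2},\qquad \rho=\sqrt{\eps^2+q^2+t^2},
\end{equation}
where the outer sum is over the cells of the section with generator in a unit square. Hence one section gives $\lambda$ whenever no cell is born on an edge or at a vertex, whatever the interaction between the generators. In all other cases it gives a lower bound. For ergodic sections in general position, the generators needed in (\ref{eq_intro}) can be recovered from the cells.

The negative half holds in two strong forms. First, two normal tessellations with the same sectional law can have an arbitrarily large ratio of cell intensities. Second, consider a Poisson process whose weight measure is finite and dominates a positive multiple of Lebesgue measure on some interval. Then there is a process with a finite range of dependence which has exactly the same sectional law and a different cell intensity. For these weight measures, the Poisson assumption cannot be verified from a section of any size.

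Several earlier results are related. The classification by birth points appears, as a classification of intervals of a discrete Morse function, in the work of Edelsbrunner and Nikitenko \cite{EN} on sectional Poisson-Voronoi tessellations. Formula (\ref{eq_intro}) extends the harmonic mean formula of Saltykov and Fullman for balls \cite{Fullman}. It comes from a Crofton formula for polytopes with a reference point, which is akin to those for Minkowski tensors \cite{HSS}. Unlike in local stereology \cite{Jensen}, the section need not pass through the reference point. Non-identifiability from sections is classical for systems of ellipsoids \cite{Moran,CO}, and Thom \cite{Thom} constructed non-congruent polytopes with equally distributed sections. Those results concern sections of individual bodies, whereas here the bodies fill space and the joint law of the whole section has to be matched. For this we use the non-injectivity of the Radon transform on square matrices, see \cite{OR}.

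Section \ref{sec_prelim} contains the definitions. The Crofton formula is proved in section \ref{sec_crofton} and applied to random tessellations in section \ref{sec_inference}. Section \ref{sec_negative} contains the two negative results, and ends with the characterization stated above. Proofs of auxiliary lemmas are collected in Appendix \ref{app}.

\section{Preliminaries}\label{sec_prelim}

Let $d\ge2$. We write $\nu_d$ for Lebesgue measure, $\kappa_d$ for the volume of the unit ball and $\omega_d=d\kappa_d$ for its surface area. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$, and $w|L$ is the orthogonal projection of $w$ onto $L$. For $u\in\Sp^{d-1}$ and $s\in\RR$ let $E(u,s)=\{y:\langle u,y\rangle=s\}$. For point processes we refer to \cite{DVJ,LP}.

A generator is a pair $a=(x,h)\in\RR^d\times(0,\infty)$, with position $x$, weight $h$ and power function $p_a(y)=\|y-x\|^2+h$. For a set $\psi$ of generators with finitely many points in each bounded set, let
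\[\varphi_\psi=\min_{a\in\psi}p_a,\qquad C(a,\psi)=\{y:p_a(y)\le\varphi_\psi(y)\},\]
with $\varphi_\emptyset=\infty$. Let $\psi^*$ consist of those $a\in\psi$ whose cell $C(a,\psi)$ has interior points. These cells form the Laguerre tessellation of $\psi$. The next lemma confines them.

\begin{lemma}\label{lem_local}
If $\varphi_\psi<r^2$ on $\bar B(x,r)$, then $C((x,h),\psi)\subset B(x,r)$ for all $h>0$.
\end{lemma}
\begin{proof}
The function $\sqrt{\varphi_\psi}$ is $1$-Lipschitz. If $\|y-x\|\ge r$, comparison with the point of the segment $[x,y]$ at distance $r$ from $x$ gives $\sqrt{\varphi_\psi(y)}<\|y-x\|$.
\end{proof}

For a face $F$ of a polytope $K$, let $N(K,F)$ be its outer normal cone and $L_F$ the linear hull of this cone. We count $K$ itself as a face, with normal cone $\{0\}$. The \emph{regions} $F+N(K,F)$ cover the space and have disjoint interiors. For $y\in F$ and $z\in N(K,F)$, the point of $K$ nearest to $y+z$ is $\pi_K(y+z)=y$.

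\begin{definition}
Let $a=(x,h)\in\psi^*$ have a bounded cell $C$. Its \emph{birth point} is $\pi_C(x)$, and its \emph{birth time} is $p_a(\pi_C(x))$. Its \emph{type} is the codimension of the face of $C$ which contains $\pi_C(x)$ in its relative interior.
\end{definition}

Let $\Psi$ be a stationary point process of generators. Denote by $G_k(z)$ the expected number of $a\in\Psi^*$ with position in $[0,1]^d$, type $k$ and birth time at most $z$. Put $\lambda_k=G_k(\infty)$. The cell intensity is $\lambda=\lambda_0+\dots+\lambda_d$. For a Poisson process, $G_0$ is the function $G_F$ of \cite{JJV}.

We intersect with $E=\{y:y_d=0\}$, which we identify with $\RR^{d-1}$. On $E$ the power function of $(x,h)$ agrees with that of $\tau(x,h)=(x|E,\,h+\|x-x|E\|^2)$. Hence the section is the Laguerre tessellation of $\eta=\tau(\Psi)$, see \cite[section 6]{JJV}. As in that paper, the observation is $\eta^*$ together with its cells. This is equivalent to observing the restriction of $\varphi_\Psi$ to $E$, and we call its distribution the \emph{sectional law}. By stationarity $E$ almost surely contains no vertex, so that each cell of the section comes from exactly one cell of $\Psi$. Let $\lambda_E$ be the expected number of points of $\eta^*$ with position in $[0,1]^{d-1}$.

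\begin{definition}\label{def_admissible}
A stationary and isotropic process $\Psi$ is \emph{admissible} if:
\begin{enumerate}
\item Almost surely $\Psi$ is non-empty and its cells are bounded.
\item The intensities $\lambda$ and $\lambda_E$ are finite.
\item Almost surely, the position of each $a\in\Psi^*$ is interior to one of the regions of its own cell.
\end{enumerate}
A characteristic is \emph{identifiable} if it agrees for any two admissible processes with the same sectional law.
\end{definition}

The third condition excludes only coincidences, in the following sense. If $S$ is a set of generators with affinely independent positions, there is a unique point $y_S$ in the affine hull of these positions at which their powers agree. We call $\psi$ \emph{generic} if:
\begin{itemize}
\item[(G1)] Any $d+1$ positions are affinely independent.
\item[(G2)] No $d+2$ generators have the same power at a point.
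\item[(G3)] If $S\subset\psi$ and $\#S\le d+1$, then no barycentric coordinate of $y_S$ is zero.
\end{itemize}
Conditions (G1) and (G2) make the tessellation normal, meaning that it is face-to-face and that a face of codimension $k$ belongs to exactly $k+1$ cells \cite{LZ}.

\begin{lemma}\label{lem_generic}
Let $a\in S\subset\psi$, where $S$ has affinely independent positions. Suppose that the barycentric coordinates of $y_S$ are negative for all $b\in S\setminus\{a\}$, and that $p_b(y_S)>p_a(y_S)$ for all $b\in\psi\setminus S$. Then $a\in\psi^*$, and if its cell is bounded it has type $\#S-1$. Moreover, a generic $\psi$ with bounded cells satisfies the third condition of Definition \ref{def_admissible}.
\end{lemma}

\begin{lemma}\label{lem_examples}
The following processes are admissible and almost surely generic:
\begin{enumerate}
\item A Poisson process with intensity measure $\nu_d\times\HH$, where $\HH$ is finite and non-zero.
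\item The process obtained by placing, at the points of a Poisson process of unit intensity, independent and uniformly rotated copies of a bounded random $m$-tuple of generators which has a Lebesgue density.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

\section{A Crofton formula for polytopes with a reference point}\label{sec_crofton}

Let $K\subset\RR^d$ be a polytope with interior points, and let $K_k$ be the union of the regions belonging to its faces of codimension $k$. We wish to decide whether a point $x$ lies in $K_k$, using only sections of $K$ and the projections of $x$ onto the cutting hyperplanes. We smooth the indicator of $K_k$ with the Poisson kernel
\begin{equation}\label{eq_poisson}
P_\eps(w)=\frac{2}{\omega_{d+1}}\frac{\eps}{(\eps^2+\|w\|^2)^{(d+1)/2}}=\frac{\omega_d}{(2\pi)^d}\int_0^\infty r^{d-1}e^{-\eps r}\,\EE\, e^{ir\langle\theta,w\rangle}\,\mathrm{d}r,
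\end{equation}
where $\theta$ is uniform on $\Sp^{d-1}$. This is a probability density on $\RR^d$ which concentrates at the origin as $\eps\downarrow0$.

Fix $k\le d-2$. On a linear hyperplane $u^\perp$, consider the vector field $V_\eps(w)=w\,(\eps^2+\|w\|^2)^{-d/2}$. Its divergence along a subspace $L\subset u^\perp$ is
\[\Div_LV_\eps(w)=\frac{\dim L}{(\eps^2+\|w\|^2)^{d/2}}-\frac{d\,\|w|L\|^2}{(\eps^2+\|w\|^2)^{d/2+1}}.\]
For $\dim L=k$, and with $L^\perp$ the orthogonal complement within $u^\perp$, define
\begin{equation}\label{eq_ell}
\ell_{k,\eps}(w,L)=\frac{d-1}{\pi\omega_{d-1}}\left(\frac{\Div_LV_\eps(w)}{d-k}+\frac{\Div_{L^\perp}V_\eps(w)}{d-1-k}\right).
\end{equation}
Let $K'$ be a $(d-1)$-dimensional polytope in $E(u,s)$, let $x'\in E(u,s)$, and let $g$ be a bounded Borel function on $K'$. We define the \emph{score}
\begin{equation}\label{eq_score}
T_{k,\eps}(K',x';g)=\sum_{F'}\int_{F'}\int_{N(K',F')}g(y)\,\ell_{k,\eps}(y+z-x',L_{F'})\,\mathrm{d}z\,\mathrm{d}y.
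\end{equation}
The sum is over the faces of codimension $k$, where codimensions and normal cones are taken within the hyperplane. Sets of lower dimension get the score zero. The regions of $K'$ do not overlap, and $|\ell_{k,\eps}(w,L)|$ is at most a constant times $(\eps^2+\|w\|^2)^{-d/2}$. Hence, for a constant $C_d$,
\begin{equation}\label{eq_bound}
|T_{k,\eps}(K',x';g)|\le C_d\|g\|_\infty/\eps,
\end{equation}
and this bound also holds with absolute values inside the integrals.

\begin{theorem}[Crofton formula]\label{thm_crofton}
Let $K\subset\RR^d$ be a polytope with interior points, $x\in\RR^d$, $\eps>0$ and $0\le k\le d-2$. Let $g$ be a bounded Borel function on $K$. With $\mathrm{d}u$ the uniform probability measure,
\[\int_{\Sp^{d-1}}\int_\RR T_{k,\eps}\bigl(K\cap E(u,s),\,x|E(u,s);\,g\bigr)\,\mathrm{d}s\,\mathrm{d}u=\int_{K_k}g(\pi_K(w))P_\eps(w-x)\,\mathrm{d}w.\]
\end{theorem}

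The proof rests on a pointwise identity, which explains the coefficients in (\ref{eq_ell}).

\begin{lemma}\label{lem_kernel}
Let $L\subset\RR^d$ be a subspace of dimension $k\le d-2$, and put $J(u,L)=(1-\|u|L\|^2)^{1/2}$. For every $w\in\RR^d$,
\[\int_{\Sp^{d-1}}J(u,L)^2\,\ell_{k,\eps}(w|u^\perp,L|u^\perp)\,\mathrm{d}u=P_\eps(w).\]
\end{lemma}

\begin{proof}
The field $(2/\omega_d)V_\eps$ is the conjugate Poisson kernel of $u^\perp$. Its Fourier transform is $-i\xi\|\xi\|^{-1}e^{-\eps\|\xi\|}$, see \cite[Chapter VI]{SW}. Differentiating and passing to polar coordinates gives, for any subspace $M\subset u^\perp$,
\[\frac{\Div_MV_\eps(w|u^\perp)}{\pi\omega_{d-1}}=\frac{\omega_d}{(2\pi)^d}\int_0^\infty r^{d-1}e^{-\eps r}\,\EE\left(\|\theta|M\|^2e^{ir\langle\theta,w\rangle}\right)\mathrm{d}r,\]
where $\theta$ is a uniform unit vector in $u^\perp$. If $u$ is uniform too, we may take $\theta=e_1$ and $u=e_d$ for a uniformly random orthonormal basis $e_1,\dots,e_d$. Write $L'=L|u^\perp$ and $J=J(u,L)$. In view of (\ref{eq_poisson}), it suffices to prove
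\begin{equation}\label{eq_plucker}
\EE\left(\frac{d-1}{d-k}J^2\|\theta|L'\|^2+\frac{d-1}{d-1-k}J^2\bigl(1-\|\theta|L'\|^2\bigr)\ \Big|\ \theta\right)=1.
\end{equation}

Expand a unit $k$-vector spanning $L$ as $\sum_I\zeta_Ie_I$, over the $k$-subsets $I$ of $\{1,\dots,d\}$. Then $\sum_I\zeta_I^2=1$ and $\sum_{I\ni i}\zeta_I^2=\|e_i|L\|^2$. Its projection onto $u^\perp$ is $\sum_{I\not\ni d}\zeta_Ie_I$, which spans $L'$ and has norm $J$. Consequently,
\[J^2\|\theta|L'\|^2=\sum_{I:\,1\in I,\ d\notin I}\zeta_I^2,\qquad J^2\bigl(1-\|\theta|L'\|^2\bigr)=\sum_{I:\,1\notin I,\ d\notin I}\zeta_I^2.\]
Given $e_1$, the vectors $e_2,\dots,e_d$ are exchangeable. Under the conditional expectation we may therefore replace the index $d$ by a uniform index in $\{2,\dots,d\}$. A set $I$ containing $1$ omits this index with probability $(d-k)/(d-1)$. Any other $I$ omits it with probability $(d-1-k)/(d-1)$. So the left-hand side of (\ref{eq_plucker}) equals $\sum_I\zeta_I^2=1$.
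\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_crofton}]
For almost all $(u,s)$ the hyperplane $E(u,s)$ contains no vertex of $K$. The faces of codimension $k$ of the section are then the non-empty sets $F\cap E(u,s)$, where $F$ is a face of $K$ of codimension $k$. The same constraints are active on $F$ and on $F\cap E(u,s)$, so the normal cone of the latter is $N(K,F)|u^\perp$.

The projection of $L_F$ into $u^\perp$ has Jacobian $J(u,L_F)$. The gradient of $y\mapsto\langle u,y\rangle$ along $F$ also has length $J(u,L_F)$. A change of variables in $z$ and the coarea formula in $y$ show that the integral over $s$ equals
\[\sum_F\int_F\int_{N(K,F)}g(y)\,J(u,L_F)^2\,\ell_{k,\eps}\bigl((y+z-x)|u^\perp,L_F|u^\perp\bigr)\,\mathrm{d}z\,\mathrm{d}y.\]
By (\ref{eq_bound}), the same expression with absolute values is at most $C_d\|g\|_\infty\operatorname{diam}(K)/\eps$. We may thus integrate over $u$ first. Lemma \ref{lem_kernel} yields $\sum_F\int_F\int_{N(K,F)}g(y)P_\eps(y+z-x)\,\mathrm{d}z\,\mathrm{d}y$. Substituting $w=y+z$ completes the proof.
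\end{proof}

\section{Inference via the birth points}\label{sec_inference}

\subsection{Definition of an estimator}

For a general system of particles, a section does not show the projections of their reference points. For a Laguerre tessellation it does, because these projections are the positions of the points of $\eta^*$. The scores can therefore be computed from the observation. Let $(W_n)_{n\ge1}$ be an increasing sequence of compact convex subsets of $E$ whose inradii tend to infinity.

\begin{definition}
For $k\le d-2$, $\eps>0$ and a bounded continuous function $f$ on $(0,\infty)$, let
\[\hat G_{k,n,\eps}(f)=\frac1{\nu_{d-1}(W_n)}\sum_{b=(x',h')\in\eta^*}\one_{W_n}(x')\,T_{k,\eps}\bigl(C(b,\eta),x';f\circ p_b\bigr).\]
For $f=1$ we write $\hat\lambda_{k,n,\eps}$.
\end{definition}

\begin{theorem}[Identifiability]\label{thm_positive}
Let $\Psi$ be admissible and $0\le k\le d-2$. For every bounded continuous $f$, the expectation of $\hat G_{k,n,\eps}(f)$ does not depend on $n$, and
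\[\lim_{\eps\downarrow0}\EE\,\hat G_{k,n,\eps}(f)=\int f\,\mathrm{d}G_k.\]
In particular, $G_k$ and $\lambda_k$ are identifiable.
\end{theorem}

\begin{proof}
Mark the position $x$ of each $a=(x,h)\in\Psi^*$ by $(C(a,\Psi)-x,h)$. This gives a stationary marked point process of intensity $\lambda$. Let $(K,h)$ be its typical mark, whose law is rotation invariant, and put $g(y)=f(\|y\|^2+h)$. Apply the Campbell formula and integrate out the first $d-1$ coordinates of $x$. With $u$ the unit normal of $E$, we obtain
\[\EE\,\hat G_{k,n,\eps}(f)=\lambda\,\EE\int_\RR T_{k,\eps}\bigl(K\cap E(u,s),\,0|E(u,s);\,g\bigr)\,\mathrm{d}s.\]
Both sides converge absolutely, by (\ref{eq_bound}) and $\lambda_E<\infty$. By isotropy we may average over $u$, and Theorem \ref{thm_crofton} gives
\begin{equation}\label{eq_mean}
\EE\,\hat G_{k,n,\eps}(f)=\lambda\,\EE\int_{K_k}g(\pi_K(w))P_\eps(w)\,\mathrm{d}w.
\end{equation}
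The last integral is bounded by $\|f\|_\infty$. The origin is almost surely interior to a region of $K$, so the integral converges to $g(\pi_K(0))$ if the type is $k$, and to zero otherwise. Since $g(\pi_K(0))$ is the value of $f$ at the birth time, dominated convergence proves the claim.
\end{proof}

For planar sections of $\RR^3$ the scores are elementary. Given an edge of a polygon $K'$, use orthonormal coordinates $(s,t)$ with origin $x'$ and with $s$ increasing along the outer normal. The edge is then $\{q\}\times[t_1,t_2]$.

\begin{corollary}\label{cor_3d}
Let $d=3$ and $\rho=(\eps^2+q^2+t^2)^{1/2}$. For $g=1$ the scores of $(K',x')$ satisfy
\[T_{0,\eps}=\frac1{2\pi^2}\sum_{\mathrm{edges}}\left[\frac{qt}{(\eps^2+q^2)\rho}\right]_{t_1}^{t_2},\qquad T_{0,\eps}+T_{1,\eps}=\frac1{\pi^2}\sum_{\mathrm{edges}}\left[\frac{t}{\rho(\rho+q)}\right]_{t_1}^{t_2}.\]
Hence (\ref{eq_intro}) holds for every admissible process.
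\end{corollary}

\begin{proof}
Here $2\pi^2\ell_{0,\eps}=\Div V_\eps$. By the divergence theorem, each edge contributes $\int_{t_1}^{t_2}q\rho^{-3}\mathrm{d}t$ to $2\pi^2T_{0,\eps}$, which gives the first formula. The region of an edge is the half-strip $[q,\infty)\times[t_1,t_2]$. With $R^2=\eps^2+s^2+t^2$, on this region we have
\[2\pi^2\ell_{1,\eps}=\partial_s(sR^{-3})+2\,\partial_t(tR^{-3}).\]
The integral of the first term cancels the contribution of the edge to $2\pi^2T_{0,\eps}$. For the second term, use $\int_q^\infty R^{-3}\mathrm{d}s=1/(\rho(\rho+q))$.
\end{proof}

If all cells have type at most $d-2$, Theorem \ref{thm_positive} gives the full cell intensity. The simplest instances are Voronoi tessellations, and Laguerre tessellations of non-overlapping balls of bounded radii, where a ball of radius $r$ has weight $\mathrm{const}-r^2$. In both, every cell has type $0$.

\begin{example}
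We check the constants in two cases. For regular polygons approaching a disc with centre $x'$ and radius $r$, the second formula of Corollary \ref{cor_3d} at $\eps=0$ tends to $1/(\pi r)$. This is the weight of a circle in the Saltykov-Fullman formula.

Next, take a Poisson-Voronoi tessellation of $\RR^3$ with intensity $\gamma$. The endpoint terms in (\ref{eq_intro}) correspond to ordered triples of generators on an empty sphere centred in $E$. Apply the Mecke equation, average over the third generator, and then let $\eps\downarrow0$. With $u_1,u_2$ the projections onto $E$ of independent uniform unit vectors, the right-hand side of (\ref{eq_intro}) becomes
\[64\pi\gamma^3\int_0^\infty r^5e^{-\gamma\kappa_3r^3}\mathrm{d}r\,\bigl(\EE\|u_2-u_1\|-\EE\|u_1\|\bigr)=\frac{12\gamma}{\pi}\left(\frac\pi3-\frac\pi4\right)=\gamma.\]
\end{example}

\subsection{Consistency}

We now assume that the section is ergodic under the translations of $E$. This holds, for example, if $\Psi$ is mixing.

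\begin{theorem}[Consistency]\label{thm_consistency}
Let $\Psi$ be admissible with an ergodic section, let $k\le d-2$, and let $f$ be bounded and continuous. With probability one,
\[\lim_{j\to\infty}\lim_{n\to\infty}\hat G_{k,n,1/j}(f)=\int f\,\mathrm{d}G_k.\]
\end{theorem}

\begin{proof}
For fixed $j$, the positions of $\eta^*$ marked by their scores form an ergodic marked point process. It has finite intensity and, by (\ref{eq_bound}), bounded marks. The ergodic theorem \cite[Theorem 12.2.IV]{DVJ} shows that the inner limit is almost surely the expectation (\ref{eq_mean}). Now apply Theorem \ref{thm_positive}.
\end{proof}

The estimator $\hat\lambda_{k,n,\eps}$ uses the positions of $\eta^*$ but not the weights. These positions carry no information beyond the cells, as the next lemma shows.

\begin{lemma}\label{lem_cells}
Let $d\ge3$ and let $\Psi$ be admissible with an ergodic section. Suppose that $\eta^*$ almost surely satisfies (G1) and (G2) in $\RR^{d-1}$. Then the positions of $\eta^*$ can almost surely be recovered from the cells of the whole section, by a rule which does not depend on the law of $\Psi$.
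\end{lemma}

The proof is given in Appendix \ref{app}. It builds on \cite{JJV2}, where the recovery of generators is studied for Poisson processes.

\section{Non-identifiability}\label{sec_negative}

\subsection{Perturbations which no section can see}

Put $n=d+1$ and lift a generator $a=(x,h)$ to $\hat a=(x,\|x\|^2+h)\in\RR^n$. The lifting preserves Lebesgue measure, and
\begin{equation}\label{eq_lift}
p_a(y)=\|y\|^2+\langle\hat a,(-2y,1)\rangle.
\end{equation}
Hence the restriction of $p_a$ to $E(u,s)$ depends only on the projection of $\hat a$ onto $(u,2s)^\perp$.

We call a finite signed measure on the $n\times n$ matrices \emph{invisible} if, for every $v\ne0$, its image under the projection of all columns onto $v^\perp$ is zero. Such a measure has total mass zero. Let $\Omega=\Omega_n=\det(\partial/\partial A_{ij})$ be the Cayley operator.

\begin{lemma}\label{lem_invisible}
Let $g$ be an integrable function of compact support on the $n\times n$ matrices. If the distribution $\Omega g$ is a finite signed measure, then it is invisible.
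\end{lemma}

\begin{proof}
The Fourier transform of $\Omega g$ is a constant multiple of $\det(\xi)$ times that of $g$. It vanishes whenever all columns of $\xi$ lie in $v^\perp$.
\end{proof}

We need two further facts about $\Omega$, both proved in Appendix \ref{app}.

\begin{lemma}\label{lem_flat}
There are probability measures $\mu_0,\mu_1$ on the $n\times n$ matrices of Frobenius norm at most one such that $\mu_1-\mu_0$ is invisible, $\mu_0(\det A\ne0)=0$ and $\mu_1(\det A\neq0)>0$.
\end{lemma}

\begin{lemma}\label{lem_schur}
Write $A=\left(\begin{smallmatrix}U&P\\Y&Q\end{smallmatrix}\right)$, where $Q$ has size $k\times k$ with $1\le k<n$. Where $U$ is invertible, put $Z=YU^{-1}$ and $M=Q-ZP$. For locally integrable $F$ we have on this set, in the sense of distributions,
\[\Omega_n\bigl[F(Z,M)\bigr]=\frac{(n-1)!}{(k-1)!}\,\frac{(\Omega_kF)(Z,M)}{\det U},\]
where $\Omega_k$ acts on $M$.
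\end{lemma}

\subsection{The cell intensity}

\begin{theorem}\label{thm_ratio}
For every $d\ge2$ and $c>0$ there are admissible processes $\Psi_0$ and $\Psi_1$ with the same sectional law such that
\[\lambda(\Psi_1)>c\,\lambda(\Psi_0).\]
Both are almost surely generic, have weights in $[1/2,3/2]$, and have a finite range of dependence.
\end{theorem}

The idea is to use clusters of lifted points on a random ellipsoid. For $\Psi_0$ the ellipsoid is always flat, and a slight perturbation then hides most of its points.

\begin{proof}
Let $j\in\{0,1\}$, $m\in\mathbb N$ and $0<\delta\le1$. Take $A\sim\mu_j$, uniform points $u_1,\dots,u_m$ on the unit sphere of $\RR^n$, and uniform points $\xi_1,\dots,\xi_m$ in the unit ball, all independent. Define a cluster of generators by
\[\hat a_i=(0,\dots,0,1)+\tfrac18(Au_i+\delta\xi_i),\qquad i=1,\dots,m.\]
The positions have norm at most $1/4$, and the weights lie in $[11/16,5/4]$. Let $\Psi_j$ be the corresponding cluster process from Lemma \ref{lem_examples}. It is admissible and generic, and has a finite range of dependence.

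The projection of the lifted cluster onto any $v^\perp$ depends on $A$ only through the projections of its columns. By Lemma \ref{lem_flat} and (\ref{eq_lift}), the restriction of $\min_ip_{a_i}$ to any hyperplane has the same law for $j=0$ and $j=1$. Given their centres and rotations the clusters are independent. Hence $\Psi_0$ and $\Psi_1$ have the same sectional law.

\emph{Lower bound for $\Psi_1$.} If $A$ is invertible, the function $u\mapsto\langle Au,(-2y,1)\rangle$ has a unique minimizer $u(y)$ on the sphere, namely the direction of $-A^\top(-2y,1)$. The set $\{u(y):\|y\|<1\}$ is open in the sphere and non-empty. Thus the event that $A$ is invertible and $u_1=u(y)$ for some $\|y\|<1$ has a probability $b>0$, which does not depend on $m$.

Almost surely on this event, for all small $\delta$, the generator $a_1$ has strictly smaller power at $y$ than the rest of its cluster. This power is at most $(5/4)^2+5/4<3$. A cluster centred outside $B(0,3)$ has power at least $(7/4)^2>3$ at $y$. So if $B(0,3)$ contains no other centre, the cell of $a_1$ has interior points. Symmetry in $a_1,\dots,a_m$, the Mecke equation and Fatou's lemma give
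\begin{equation}\label{eq_lower}
\liminf_{\delta\downarrow0}\lambda(\Psi_1)\ge m\,b\,e^{-3^d\kappa_d}.
\end{equation}

\emph{Upper bound for $\Psi_0$.} By (\ref{eq_lift}), the cell of $a_1$ is empty if $\hat a_1$ is interior to the convex hull of $\hat a_2,\dots,\hat a_m$. This property is invariant under invertible affine maps. The range $L$ of $A$ is now a proper subspace. Apply the linear map which fixes $L$ and multiplies $L^\perp$ by $1/\delta$. As $\delta\downarrow0$, the image of $Au_i+\delta\xi_i$ converges to
\[\zeta_i=Au_i+\xi_i|L^\perp.\]
The projection of $u_i$ onto the proper subspace $(\ker A)^\perp$ has a density, so $Au_i$ has a density on $L$. Given $A$, the $\zeta_i$ are therefore independent with a common density on $\RR^n$. It follows that $\zeta_1$ is almost surely interior to the closed convex hull of their support. Since $\zeta_2,\zeta_3,\dots$ are dense in this support, $\zeta_1$ is interior to the convex hull of $\zeta_2,\dots,\zeta_m$ for all large $m$.

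Let $q_m$ be the probability that this fails for a given $m$. Then $q_m\to0$. Being interior to the hull of the other points is an open condition, so
\begin{equation}\label{eq_upper}
\limsup_{\delta\downarrow0}\lambda(\Psi_0)\le m\,q_m.
\end{equation}
Choose $m$ with $cq_m<be^{-3^d\kappa_d}$. By (\ref{eq_lower}) and (\ref{eq_upper}), any sufficiently small $\delta$ gives the required pair.
\end{proof}

Consequently, no function of the sectional law approximates $\lambda$ to within a fixed factor for all admissible processes.

\subsection{Sections with a Poisson-Laguerre law}

We now show that the ambiguity persists when the section is exactly as in \cite{JJV}, and that it affects both remaining types.

\begin{theorem}\label{thm_poisson}
Let $d\ge2$ and let $\Psi$ be a Poisson process with intensity measure $\nu_d\times\HH$. Suppose that $\HH$ is finite and dominates a positive multiple of Lebesgue measure on a non-empty open interval $I$. Then there are admissible processes $\Psi_{\mathrm a}$ and $\Psi_{\mathrm b}$ with the same sectional law as $\Psi$, such that:
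\begin{itemize}
\item[(a)] $\lambda(\Psi_{\mathrm a})=\lambda(\Psi)$ and $\lambda_d(\Psi_{\mathrm a})\ne\lambda_d(\Psi)$.
\item[(b)] $\lambda(\Psi_{\mathrm b})\ne\lambda(\Psi)$.
\end{itemize}
Both are almost surely generic and have a finite range of dependence.
\end{theorem}

\begin{proof}
We perturb the joint law of $d+1$ generators, called the \emph{core}, at places where they are shielded by a \emph{frame} of other generators.

\emph{Step 1: reference configurations.} Fix $h_0\in I$, and write $b_j=(x_j,h_0)$ and $a=(x,h_0+1-\|x\|^2)$, with positions chosen as follows.
\begin{itemize}
\item[(a)] The unit vectors $x_1,\dots,x_d$ are linearly independent, the first $d-1$ of them lie in $\RR^{d-1}\times\{0\}$, and $x=(1-\delta)(x_1+\dots+x_{d-1})/(d-1)$. The core is $a,b_1,\dots,b_d$.
\item[(b)] The unit vectors $x_0,\dots,x_d$ are affinely independent, and $x$ is their mean. The core is $b_0,\dots,b_d$.
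\end{itemize}
Take the $x_j$ so close together, and $\delta\in(0,1)$ so small, that the weight of $a$ lies in $I$. All these generators have power $h_0+1$ at the origin.

Add the generators $(z,h_0)$ with $z\in\mathbb Z^d$ and $2\le\|z\|<9r/2$, whose power at the origin is larger. Here $r>1$ is so large that $I\subset(0,r^2)$ and that these lattice generators alone give $\varphi<r^2$ on $\bar B(0,4r)$. We also require that no lattice point has norm $3r$. The frame consists of all generators outside the core.

Around the generators choose disjoint open neighbourhoods in $B(0,5r)\times I$. A configuration is \emph{special} if it consists of exactly one point from each neighbourhood. We keep the names $a,b_j,x,x_j$ for the perturbed points, and take the neighbourhoods so small that the finitely many open conditions used below persist. In the reference configuration, every generator other than $a$ has strictly the smallest power at its own position. These generators thus lie in the interior of their cells in every special configuration.

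For special $\psi$, consider the cells of the generators with position in $B(0,3r)$. They are bounded by Lemma \ref{lem_local}. Let $\Phi(\psi)$ be the number of these cells which have type $d$ in case (a), and the number which have interior points in case (b).

\emph{Step 2: $\Omega\Phi\neq0$.} Hold the frame at its reference position and regard $\Phi$ as a function of the matrix whose columns are the lifted core points. We claim that $\Omega\Phi$ is not zero on any neighbourhood of the reference matrix. Column operations of determinant $\pm1$ change $\Omega$ only by a sign, so we may use them freely.

In case (b), let $v$ be the point at which $b_0,\dots,b_d$ have equal power. Write $x=\sum_j\beta_jx_j$ with $\beta_j>0$ and $\sum_j\beta_j=1$. The function $p_a-\sum_j\beta_jp_{b_j}$ is constant, with value $p_a(v)-p_{b_0}(v)$. If this value is non-negative, the cell of $a$ is contained in $\{v\}$. If it is negative, the cell contains a neighbourhood of $v$.

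Apply Lemma \ref{lem_schur} with $k=1$ to the columns $\hat b_1-\hat b_0,\dots,\hat b_d-\hat b_0,\hat b_0$. By (\ref{eq_lift}), $Z=2v^\top$ and $M=p_{b_0}(v)-\|v\|^2$. Writing $\hat a=(x,w)$, we have
\[\Phi=\mathrm{const}+\one\{M>w-Zx\}.\]
The reference matrix lies on the surface where this function jumps. Its derivative in $M$ is not zero there, which proves the claim.

In case (a), let $S=\{a,b_1,\dots,b_{d-1}\}$ and $v=y_{S\cup\{b_d\}}$. In the reference configuration $y_S=v=0$. The barycentric coordinates of both points at $b_1,\dots,b_{d-1}$ equal $-(1-\delta)/(\delta(d-1))$, and so they stay negative. The points of equal power for $S$ form a line $\Gamma$. It meets the affine hull of the positions of $S$ orthogonally at $y_S$, so $y_S$ minimizes $p_a$ on $\Gamma$.

Let $e\ne0$ be the component of $x_d-x$ parallel to $\Gamma$, and let $\beta$ be the barycentric coordinate of $v$ at $b_d$. Then $v-y_S=\beta e$, and
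\[\sigma:=(p_{b_d}-p_a)(y_S)=2\langle v-y_S,x_d-x\rangle=2\beta\|e\|^2.\]
If $\sigma>0$, Lemma \ref{lem_generic} applies to $S$, and $a$ has type $d-1$. If $\sigma<0$, it applies to $S\cup\{b_d\}$, and $a$ has type $d$. Outside the null set $\{\sigma=0\}$, the number of cells is thus constant and $\Phi=\one\{\sigma<0\}$.

Apply Lemma \ref{lem_schur} with $k=2$ to the columns $\hat b_1-\hat a,\dots,\hat b_{d-1}-\hat a,\ \hat a,\ \hat b_d-\hat a$. The block $U$ is invertible by the choice of $x_1,\dots,x_{d-1}$. The line $\Gamma$ consists of those $y$ for which $(-2y,1)$ is orthogonal to the first $d-1$ columns. It therefore depends only on $Z$, and can be parametrized by the last coordinate $t$ of $y$. With $M=(m_{ij})$, equation (\ref{eq_lift}) gives on $\Gamma$:
\[p_a=\|y(t)\|^2-2m_{11}t+m_{21},\qquad p_{b_d}-p_a=-2m_{12}t+m_{22}.\]
Here $m_{12}\ne0$, because $e\neq0$. The first function is minimal at $t=\alpha m_{11}+\alpha'$, where $\alpha>0$ and $\alpha'$ depend only on $Z$. Hence $\sigma=m_{22}-2m_{12}(\alpha m_{11}+\alpha')$. This does not involve $m_{21}$, so
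\[\Omega_2\one\{\sigma<0\}=\partial_{m_{11}}\partial_{m_{22}}\one\{\sigma<0\}=2\alpha m_{12}\,\delta_0'(\sigma),\]
with $\delta_0$ the Dirac distribution. Since $\sigma=0$ at the reference matrix, the claim follows.

\emph{Step 3: a perturbation in one box.} By Step 2 there is a smooth $g$, with compact support in the product of the lifted core neighbourhoods, such that $\int\Phi\,\Omega g\,\mathrm{d}A\ne0$. By the formulas for $\Phi$ this integral is continuous in the frame. After shrinking the frame neighbourhoods it has constant sign. Let $\Delta$ be the signed measure on special configurations given by the product of $\Omega g(A)\,\mathrm{d}A$ for the core and Lebesgue measure for the frame. Then $\int\Phi\,\mathrm{d}\Delta\ne0$.

Let $\Pi$ be the law of $\Psi$ restricted to $D=B(0,5r)\times(0,r^2)$. By the assumption on $\HH$, the measure $|\Delta|$ is bounded by a multiple of $\Pi$. For small $\vartheta>0$, the measure $\Pi'=\Pi+\vartheta\Delta$ is therefore a probability measure, absolutely continuous with respect to $\Pi$. Apply Lemma \ref{lem_invisible} for each fixed frame. It shows that, on any given hyperplane, $\varphi_\psi$ has the same law under $\Pi$ and $\Pi'$.

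The positive and negative parts of $\Delta$ have the same frame marginal. We can thus couple $\psi\sim\Pi$ and $\psi'\sim\Pi'$ so that either $\psi=\psi'$, or both are special and have the same frame.

\emph{Step 4: the process.} Take a Poisson process of unit intensity in $\RR^d$, and retain the points with no other point within distance $10r$. The retained sites have an intensity $\gamma>0$. Translate a copy of $D$ to each site. Fill these disjoint boxes with independent, uniformly rotated copies of the pair $(\psi,\psi')$. Outside the boxes, use for both components one independent Poisson process with intensity measure $\nu_d\times\HH$.

The first component is a Poisson process, which we identify with $\Psi$. The second, $\Psi'$, is stationary and isotropic and has a finite range of dependence. On bounded sets its law is absolutely continuous with respect to that of $\Psi$, so it is almost surely generic. Given the sites and rotations, the contributions of the boxes and of their complement to $\varphi$ on $E$ are independent. By Step 3 their laws are the same in both components. Hence the sectional laws agree.

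\emph{Step 5: comparison of the cells.} Consider a site at which the components differ, and place it at the origin. The frame gives $\varphi<r^2$ on $\bar B(0,4r)$ in both components. By Lemma \ref{lem_local}, the cells of the core lie in $B(0,2r)$. Therefore $\varphi_\Psi$ and $\varphi_{\Psi'}$ differ only within distance $2r$ of such sites.

A generator outside $D_0=B(0,3r)\times(0,r^2)$ has power at least $r^2$ on $B(0,2r)$, so its cell avoids this ball. Thus only generators in the copies of $D_0$ at these sites can change their cell. By Lemma \ref{lem_local}, the cell of a generator in $D_0$ lies in $B(0,4r)$. All generators outside $D$ have power at least $r^2$ there, so the cell is the one computed from the special configuration alone.

The Campbell formula for the sites now shows that
\[\gamma\,\vartheta\int\Phi\,\mathrm{d}\Delta\ne0\]
equals $\lambda_d(\Psi')-\lambda_d(\Psi)$ in case (a), and $\lambda(\Psi')-\lambda(\Psi)$ in case (b). In case (a) the number of cells at each site is unchanged, so $\lambda(\Psi')=\lambda(\Psi)$. Finally, the cells of $\Psi'$ are bounded, $\lambda(\Psi')$ is finite, and $\lambda_E$ is the same as for $\Psi$. Hence $\Psi'$ is admissible.
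\end{proof}

Together with Theorem \ref{thm_positive}, this gives the characterization announced in the introduction.

\begin{theorem}[The cells which can be counted]\label{thm_main}
Let $d\ge2$ and $c_0,\dots,c_d\in\RR$. In the class of admissible processes, $\sum_kc_k\lambda_k$ is identifiable if and only if $c_{d-1}=c_d=0$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm_positive}. For necessity, write
\[\sum_{k=0}^dc_k\lambda_k=c_{d-1}\lambda+(c_d-c_{d-1})\lambda_d+\sum_{k\le d-2}(c_k-c_{d-1})\lambda_k.\]
The last sum is identifiable. Part (a) of Theorem \ref{thm_poisson} forces $c_d=c_{d-1}$, and part (b) then forces $c_{d-1}=0$.
\end{proof}

\begin{remark}
Any test based on one section rejects with the same probability under $\Psi$ and under $\Psi_{\mathrm b}$, for every observation window. The difference in cell intensity produced by Theorem \ref{thm_poisson} may be small. The large ratios of Theorem \ref{thm_ratio} are obtained for other sectional laws.
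\end{remark}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem_generic}]
Write $x_b$ for the position of $b$, $x=x_a$, and $\beta_b$ for the barycentric coordinates of $y_S$. Near $y_S$, the cell of $a$ is given by the inequalities $\langle y-y_S,x_b-x\rangle\le0$ for $b\in S\setminus\{a\}$. Their normals are linearly independent. So the cell has interior points, and $y_S$ is relatively interior to a face $F$ of codimension $\#S-1$, whose normal cone is generated by the $x_b-x$. The vector
\[x-y_S=\sum_{b\ne a}(-\beta_b)(x_b-x)\]
is relatively interior to this cone. Hence $y_S$ is the birth point and $x$ is interior to the region of $F$.

Now let $\psi$ be generic, let $y$ be the birth point of $a\in\psi^*$, and let $S$ be the set of generators of minimal power at $y$. By (G1) and (G2), its positions are affinely independent. Since $y$ is the point of the cell nearest to $x$, the vector $x-y$ is a non-negative combination of the $x_b-x$ with $b\in S$. Thus $y=y_S$ and $\beta_b\le0$ for $b\ne a$. By (G3) these inequalities are strict, and the first part applies.
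\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_examples}]
For fixed weights, each violation of (G1)--(G3) implies the vanishing of a non-zero polynomial in finitely many positions. For (G2) this is the determinant expressing affine dependence of the lifted points, whose part of highest degree expresses that the positions are cospherical. For (G3), the barycentric coordinates of $y_S$ are rational functions which are close to $1/\#S$ at a large regular simplex. By absolute continuity, both processes are almost surely generic.

Regard the first process as having clusters of size one. Both processes have a finite intensity $\gamma$, so $\lambda<\infty$. By the Mecke equation, the other clusters seen from a typical generator at $x$ form an independent copy $\Psi^\circ$ of the process. By Lemma \ref{lem_local}, its cell lies in $B(x,r)$ unless $\varphi_{\Psi^\circ}\ge r^2$ somewhere on $\bar B(x,r)$. In that case $\varphi_{\Psi^\circ}\ge r^2/4$ at a point of an $(r/2)$-net of this ball, whose size depends only on $d$. For large $r$, the ball of radius $r/4$ around that point then contains no centre of a cluster with weights below a fixed level. This has probability at most $e^{-cr^d}$ for some $c>0$. Hence the radius $R$ of the smallest ball around $x$ containing the cell has finite mean. The cells are bounded and $\lambda_E\le2\gamma\,\EE R<\infty$.
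\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_cells}]
Theorem 2 of \cite{JJV2} applies, in dimension at least two, to a locally finite set of generators which satisfies (G1) and (G2), has no empty cells, and whose positions have the whole space as convex hull. It states that any other set of generators without empty cells which yields the same tessellation has positions $\gamma x+c$, for one $\gamma>0$ and one vector $c$. These hypotheses hold for $\eta^*$, the last one by stationarity.

Let $x'(y)$ be the position of the true generator of the cell containing $y\in E$. From the cells we obtain $\tilde x(y)=\gamma x'(y)+c$, with $\gamma$ and $c$ unknown. For $\alpha>0$ and $\beta\in E$,
\[\alpha\tilde x(y)+\beta-y=\alpha\gamma\,(x'(y)-y)+(\alpha\gamma-1)y+\alpha c+\beta.\]
By the ergodic theorem, the empirical distribution of $x'(y)-y$ over $y\in[-j,j]^{d-1}$ almost surely converges weakly to the law of $x'(0)$. This law is symmetric by isotropy. The empirical distributions of the left-hand side are therefore tight if and only if $\alpha\gamma=1$. Their limit is then symmetric about the origin if and only if $\alpha c+\beta=0$. These two properties single out $(\alpha,\beta)$, and $x'=\alpha\tilde x+\beta$.
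\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_flat}]
Write $D=\det A$ and $D_+=\max\{D,0\}$. Powers of $D_+$ are taken to be zero where $D\le0$. We use the Cayley identity for minors \cite[Theorem 2.1]{CSS}: for index sets with $\#I=\#J=j\ge1$,
\[\det(\partial_{IJ})D^s=\pm\, s(s+1)\cdots(s+j-1)\,D^{s-1}\det A_{I^cJ^c}.\]

Let $\chi(A)=\chi_0(\|A\|^2)$, where $\chi_0$ is smooth, vanishes on $[1,\infty)$, and has $\chi_0^{(n)}>0$ on $[0,1)$. Each monomial of $\Omega$ differentiates in $n$ distinct entries, so $\Omega\chi=2^nD\,\chi_0^{(n)}(\|A\|^2)$. We also have the product rule $\Omega(fg)=\sum_{\#I=\#J}\pm\det(\partial_{IJ})f\,\det(\partial_{I^cJ^c})g$. For $\operatorname{Re}s>n$ these formulas give
\begin{equation}\label{eq_cayley}
\Omega(D_+^s\chi)=D_+^s\,\Omega\chi+sD_+^{s-1}R_s,
\end{equation}
where $R_s$ is a polynomial in $s$ whose coefficients are smooth functions supported in the closed unit ball.

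For a standard Gaussian matrix, $|D|$ is a product of independent chi variables with $1,\dots,n$ degrees of freedom. Hence $|D|^{s-1}$ is locally integrable for $s>0$, and $s\int_{\|A\|\le1}|D|^{s-1}\mathrm{d}A$ stays bounded as $s\downarrow0$. By analytic continuation, (\ref{eq_cayley}) holds in the sense of distributions for $\operatorname{Re}s>0$.

Along some sequence $s\downarrow0$, the last term of (\ref{eq_cayley}) converges weakly to a finite signed measure $\mu$. This term tends to zero locally uniformly on $\{D\ne0\}$, so $\mu$ is carried by $\{D=0\}$. We obtain
\[\Omega\bigl(\one\{D>0\}\chi\bigr)=2^nD_+\,\chi_0^{(n)}(\|A\|^2)\,\mathrm{d}A+\mu.\]
By Lemma \ref{lem_invisible} this measure is invisible, so its positive and negative parts have equal mass. On $\{D\ne0\}$ it is non-negative and not zero. Let $\mu_1$ and $\mu_0$ be its normalized positive and negative parts.
\end{proof}

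\begin{proof}[Proof of Lemma \ref{lem_schur}]
The map $A\mapsto(U,P,Z,M)$ is a diffeomorphism on $\{\det U\neq0\}$. By mollification it suffices to treat smooth $F$.

First let $k=n-1$, so that $U$ is a scalar and $Y$ and $Z$ are column vectors. On functions of $(Z,M)$ we have $\partial_{Q_{ij}}=\partial_{M_{ij}}$ and $\partial_{P_j}=-\sum_iZ_i\partial_{M_{ij}}$, and $Z$ is constant for these derivatives. Expand $\Omega_n$ along its first column, applying the derivatives of that column last. The cofactor of $\partial_U$ is $\Omega_{n-1}$, and that of $\partial_{Y_i}$ is $Z_i\Omega_{n-1}$. With $G=(\Omega_{n-1}F)(Z,M)$ this gives
\[\Omega_n[F(Z,M)]=\partial_UG+\sum_i\partial_{Y_i}(Z_iG)=\frac1U\Bigl(U\partial_U+\sum_iY_i\partial_{Y_i}\Bigr)G+\frac{n-1}{U}G.\]
The first term on the right vanishes, because $Z$ and $M$ are unchanged when the first column of $A$ is rescaled.

For smaller $k$ we use induction on $n-k$. By continuity we may assume $A_{11}\ne0$. One step of Gaussian elimination produces a vector $z=(A_{i1}/A_{11})_{i\ge2}$ and a matrix $A'$ of size $n-1$, with associated matrices $U',Z',M'$. We have $M=M'$ and $\det U=A_{11}\det U'$. The matrix $Z$ encodes the span of the first $n-k$ columns of $A$, and so is a function of $(z,Z')$. Apply the case already proved, and then the induction hypothesis to $A'$ with $z$ held fixed.
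\end{proof}

\end{document}
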